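# Prescribed-Time Dual-Mode (PI) Control with Plant-Independent Gains and No Minimum-Phase Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that one dual-mode, or proportional-integral (PI), controller regulates plants of every order exactly at a prescribed time $T$. Its gains are fixed positive functions of time. The plant must be square, and its linearization $(A,B,C)$ must be controllable and observable, with no zero at the origin and with the spectrum of $CB$ in the open right half-plane. Poles and zeros may be unstable, and no bound on the plant is needed. The state and the input converge, globally for linear plants and locally for nonlinear ones. For single-input linear plants, the conditions are necessary up to a common change of sign. With a small dither, the same gains give local prescribed-time extremum seeking when the gradient output $L_gh$ meets these conditions. Measurements are assumed noise-free and inputs unconstrained.

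## 1. Introduction

Extremum-seeking control (ESC) steers an unknown plant to the minimum of a measured cost $h$. The classical analysis of Krstić and Wang (2000) needs a stable plant and a slow optimizer. Dual-mode ESC (Guay and Dochain, 2017) relaxes these requirements by feeding an estimate of the Lie derivative $L_gh$ to a PI controller. A recent version achieves practical stability under a Lyapunov condition on the averaged loop (Guay and Dochain, 2026).

Prescribed-time control uses gains that diverge at a deadline $T$ (Song et al., 2017). For static maps, it gives exact convergence of ESC (Yilmaz et al., 2024). Waterman, Dochain and Guay (2024) brought the idea to dual-mode ESC. They let both PI gains grow like $(T-t)^{-2}$, with the aim of taking the state and input of an unknown plant to the optimum at time $T$. However, their hypotheses hold only for first-order plants (Remark 1), and their target controller can fail at order two (Theorem 2(c)). High gain holds the regulated output near zero and leaves the remaining states to follow the zero dynamics. This raises two questions. Which plants can a PI law regulate in prescribed time, and how much must be known about them to schedule its gains?

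Existing output feedback results need more prior information or a different controller.

- Prescribed-time designs for general linear plants use a model, through an observer (Holloway and Krstić, 2019) or through delayed feedback gains (Zhang and Fridman, 2026).
- High-gain adaptation needs no model, but it needs minimum phase (Byrnes and Willems, 1984).
- Mårtensson (1985) removes minimum phase by a nonlinear search, given the order of a stabilizing compensator. Convergence is asymptotic.
- Periodic feedback overcomes limits of time-invariant feedback (Khargonekar et al., 1985; Moreau and Aeyels, 2004). The closest result is that of Miller (2006), whose linear periodic controller handles a known compact set of minimal plants by alternating estimation and control phases.

In this paper, we construct one pair of PI gains for all plants that meet the conditions in the abstract and have a given number of inputs (Theorem 1). The proportional gain can be any staircase of order $(T-t)^{-p}$, $p>1$, that changes only when the remaining time has halved. The integral gain is a positive pulse train. For every $q<p-1$, the state and input errors are $O(\exp(-(T-t)^{-q}))$, locally if the plant is nonlinear. To our knowledge, no PI schedule was known to regulate this class, even asymptotically.

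For a single input, Theorem 2 identifies exactly which families of linear plants share a prescribed-time PI controller. It also shows that neither $p=1$ nor a nondecreasing integral gain can give the conclusion of Theorem 1. Theorem 3 applies the schedule to ESC.

Section 2 formulates the problem. Section 3 constructs the controller and Section 4 analyzes it. Section 5 gives two examples, and Section 6 concludes.

## 2. Problem Formulation

The plant is

$$\dot x=f(x)+g(x)u,\qquad e=\psi(x),\tag{1}$$

with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$ and regulated output $e\in\mathbb R^m$. The $C^2$ maps $f,g,\psi$ and the order $n$ are unknown. The target is an unknown pair $(x^*,u^*)$ with $f(x^*)+g(x^*)u^*=0$ and $\psi(x^*)=0$. Let $(A,B,C)$ be the linearization there. The plant is *linear* if $f,\psi$ are affine and $g$ is constant.

**Assumption 1.** $(A,B)$ is controllable and $(A,C)$ is observable.

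**Assumption 2.** There is no zero at the origin: $\begin{pmatrix}A&B\\C&0\end{pmatrix}$ is invertible.

**Assumption 3.** Every eigenvalue of $M=CB$ has positive real part.

A plant or triple that meets these assumptions is called *admissible*.

In ESC, only $y=h(x)$ is measured, where $h$ is $C^3$, $\nabla h(x^*)=0$ and $\nabla^2h(x^*)\succ0$. We then take $\psi=(L_gh)^\top=g^\top\nabla h$. In this case $M=B^\top\nabla^2h(x^*)B$, so Assumption 3 follows from Assumption 2.

**Remark 1.** Waterman et al. (2024) take $m=1$ and assume $\beta_1(h-h(x^*))\le|L_gh|^2$ with $\beta_1>0$. If $n\ge2$, choose a nonzero $x_0\in\ker C$. Along $x^*+sx_0$, the left side has order $s^2$ and the right side is $o(s^2)$. Their assumption therefore forces $n=1$.

The target controller is the dual-mode law

$$u=-k(t)e+\hat u,\qquad \dot{\hat u}=-K(t)e,\tag{2}$$

with a scalar $k(t)>0$ and a symmetric matrix $K(t)\succ0$. Put $z=(x-x^*,\hat u-u^*)$. The objective is to obtain $z(t)\to0$ and $u(t)\to u^*$ as $t\to T$, with gains that do not depend on the plant. The linearized loop is

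$$\dot z=\mathcal A(t)z,\qquad \mathcal A=\begin{pmatrix}A-kBC&B\\-KC&0\end{pmatrix},\tag{3}$$

and its transition matrix is $\Phi(t,s)$. We write $|\cdot|$ for Euclidean and induced norms, and $c$ for positive constants that may change between occurrences.

We first isolate the zero dynamics. Let the columns of $V$ be an orthonormal basis of $\ker C$, and write $x-x^*=BM^{-1}e+V\zeta$ in the linearized plant. This gives

$$\dot e=Qe+M(u-u^*+S\zeta),\qquad \dot\zeta=A_0\zeta+B_0e,\tag{4}$$

where the matrices depend continuously on $(A,B,C,V)$. Put $C_0=SA_0$. If $n=m$, all blocks involving $\zeta$ are empty.

**Lemma 1.** *For an admissible triple, $(A_0,B_0)$ is controllable and $(A_0,C_0)$ is observable.*

*Proof.* A left eigenvector of $A_0$ that annihilates $B_0$ would give an uncontrollable mode of (4).

Now suppose that $\zeta\ne0$, $A_0\zeta=\lambda\zeta$ and $C_0\zeta=\lambda S\zeta=0$. If $\lambda=0$, then $(V\zeta,-S\zeta)$ lies in the kernel of the matrix in Assumption 2. Otherwise $S\zeta=0$, and $V\zeta$ is an unobservable eigenvector of $A$. Both cases are excluded, so the Hautus test gives the result. ∎

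## 3. Dual-mode controller

### 3.1 Timescale

Let $t_j=T(1-2^{-j})$ and $I_j=[t_j,t_{j+1})$ for $j\ge0$. Fix $p>1$ and any proportional gain with

$$k(t)=k_j\ \text{ on } I_j,\qquad \underline k\,2^{pj}\le k_j\le\overline k\,2^{pj},\tag{5}$$

where $\underline k,\overline k>0$. The gain of Waterman et al. (2024), sampled at $t_j$ and held, is a multiple of $1+4^j$. It satisfies (5) with $p=2$.

### 3.2 Target prescribed-time controller

We begin with a large constant $k$ and a compact set $\mathcal P$ of admissible triples. Here compact means that the orders are at most some $\bar n$ and that the triples of each order form a compact set. In Lemmas 2–5, the symbols $O$ and $o$ refer to $k\to\infty$ and are uniform over $\mathcal P$ and the choice of $V$.

Define

$$\epsilon=1/k,\qquad \Delta=\epsilon\log^2k,\qquad w=ke,\qquad v=\hat u-u^*+S\zeta,\qquad\theta=(v,\zeta).$$

Thus $v$ is the offset between the integrator and the input that would hold $e$ at zero. By (4), system (3) becomes

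$$\epsilon\dot w=-(M-\epsilon Q)w+MJ^\top\theta,\qquad \dot\theta=F\theta+\epsilon Gw-\epsilon JKw,\tag{6}$$

where

$$J=\begin{pmatrix}I\\0\end{pmatrix},\qquad F=\begin{pmatrix}0&C_0\\0&A_0\end{pmatrix},\qquad G=\begin{pmatrix}SB_0\\B_0\end{pmatrix}.$$

The integral gain is built from two operations.

- A *wait* sets $K=0$ for a time $\Delta$.
- A *pulse* with symmetric parameter $\Lambda\preceq I$ is an impulse in $K$ of weight $k(I-\Lambda)\succeq0$. It replaces $v$ by $v-(I-\Lambda)w$.

After a wait we have $w\approx v$. A pulse then multiplies $v$ by approximately $\Lambda$, whatever the plant. Impulses are replaced by bounded gains in Lemma 5.

A *word* is a finite sequence of these operations in which every pulse lies between two waits. Its length must be independent of $k$, and its parameters must be bounded by a power of $k$. Products are read from right to left.

**Lemma 2.** *For large $k$, there are matrices $\iota=O(1)$, $\pi=O(1)$, $\chi=I+O(\epsilon)$ and*

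$$X_0=\begin{pmatrix}I+o(\Delta)&\Delta(C_0+o(1))\\ \epsilon\Delta(B_0+o(1))&I+\Delta A_0+o(\Delta)\end{pmatrix}\tag{7}$$

*such that the transition matrix of (6) over any word is $\iota\mathcal W\pi+o(1)$. The reduced matrix $\mathcal W$ is the product obtained by replacing each wait by $X_0$ and each pulse by*

$$D(\Lambda)=\operatorname{diag}\big(I-\chi(I-\Lambda),\,I\big).$$

*Proof.* We use the decoupling of Chang (1972). When $K=0$, the subspaces $\{w=L\theta\}$ and $\{\theta=\epsilon^2Hw\}$ are invariant provided that

$$MJ^\top-(M-\epsilon Q)L=\epsilon L(F+\epsilon GL),$$
$$G+\epsilon FH=H(-M+\epsilon Q+\epsilon^2MJ^\top H).$$

Since $M$ is invertible, the implicit function theorem and compactness give solutions $L=J^\top+O(\epsilon)$ and $H=O(1)$. The two subspaces are complementary.

On the second, fast subspace, $\epsilon\dot w=-(M+O(\epsilon))w$. By Assumption 3, a wait contracts it by $O(\exp(-c\log^2k))$, which is smaller than every power of $\epsilon$.

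On the first, slow subspace, $\dot\theta=(F+\epsilon GL)\theta$. The slow component of an arbitrary vector $(w,\theta)$ has $\theta$-coordinate

$$\pi_0(w,\theta)=(I-\epsilon^2HL)^{-1}(\theta-\epsilon^2Hw).$$

Applying a pulse to $(L\theta,\theta)$ and then applying $\pi_0$ gives $\theta-P(I-\Lambda)L\theta$, where

$$P=\begin{pmatrix}P_1\\P_2\end{pmatrix}=(I-\epsilon^2HL)^{-1}J=J+O(\epsilon^2).$$

Change the slow coordinates by $U\theta=(L\theta,\ \zeta-P_2P_1^{-1}v)$, and set

$$\chi=LP,\qquad \pi=U\pi_0,\qquad \iota=\begin{pmatrix}L\\I\end{pmatrix}U^{-1}.$$

Then $\pi\iota=I$, $UP=J\chi$ and $LU^{-1}=J^\top$. Hence a pulse, multiplied by $\pi$ on the left and $\iota$ on the right, equals $D(\Lambda)$ exactly.

Up to its fast part, a wait equals $\iota X_0\pi$, where

$$X_0=U\exp\big(\Delta(F+\epsilon GL)\big)U^{-1}.$$

A word has a fixed number of factors, each bounded by a power of $k$. Dropping the fast parts therefore changes it by $o(1)$.

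It remains to prove (7). The block norm

$$|X_{11}|+|X_{12}|+\epsilon^{-1}|X_{21}|+|X_{22}|$$

is submultiplicative for $\epsilon\le1$. In this norm,

$$U=I+O(\epsilon),\qquad F+\epsilon GL=F_0+O(\epsilon),\qquad F_0=\begin{pmatrix}0&C_0\\ \epsilon B_0&A_0\end{pmatrix}=O(1).$$

Thus $X_0=I+\Delta F_0+O(\Delta^2)$ in the same norm, which gives (7). ∎

By (7), a wait records $C_0\zeta$ in the offset, and it lets the offset move $\zeta$ along $B_0$. To reach other directions, we reverse the offset in the Prouhet–Thue–Morse pattern. The same kind of recursion appears in concatenated dynamical decoupling (Khodjasteh and Lidar, 2005). Define words by

$$X_{i+1}=X_iD(-I)X_i\quad(i\text{ even}),\qquad X_{i+1}=X_i^2\quad(i\text{ odd}).$$

**Lemma 3.** *Let $\Delta_i=2^{i(i-1)/2}\Delta^{i+1}$. For each fixed $i$,*

$$X_i=\begin{pmatrix}(-1)^iI+o(\Delta)&\Delta_i(C_0A_0^i+o(1))\\ \epsilon\Delta_i(A_0^iB_0+o(1))&I+2^i\Delta A_0+o(\Delta)\end{pmatrix}.$$

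*Proof.* The case $i=0$ is (7). Suppose the formula holds for $X_i=\begin{pmatrix}\alpha&\beta\\ \gamma&\eta\end{pmatrix}$. Put $\varrho=I-2\chi$ for even $i$ and $\varrho=I$ for odd $i$. Then

$$X_{i+1}=\begin{pmatrix}\alpha\varrho\alpha+\beta\gamma&\alpha\varrho\beta+\beta\eta\\ \gamma\varrho\alpha+\eta\gamma&\gamma\varrho\beta+\eta^2\end{pmatrix}.$$

Since $\epsilon=o(\Delta)$, both $\alpha\varrho$ and $\varrho\alpha$ equal $-I+o(\Delta)$. The off-diagonal blocks are therefore

$$2^i\Delta\,\beta A_0+o(\Delta\Delta_i)\qquad\text{and}\qquad 2^i\Delta\,A_0\gamma+o(\epsilon\Delta\Delta_i).$$

These have the required form because $\Delta_{i+1}=2^i\Delta\Delta_i$. The diagonal blocks follow because $\beta\gamma$ and $\gamma\varrho\beta$ are $o(\Delta)$. ∎

**Lemma 4.** *Fix $0\le i,l<\bar n$, $1\le\mu,\nu\le m$ and $0<|\sigma|\le1$. Let $\mathbf b$ be column $\mu$ of $A_0^iB_0$, and let $\mathbf c^\top$ be row $\nu$ of $C_0A_0^l$. There is a word, the same for all triples in $\mathcal P$, whose reduced matrix is*

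$$\operatorname{diag}(0,\ I+\sigma\mathbf b\mathbf c^\top)+o(1).$$

*Proof.* Let $r=2\bar n+2$ and $Y=X_r$. The diagonal blocks of $Y$ are $I+o(1)$, and its off-diagonal blocks are $O(\Delta^{r+1})=O(\epsilon^r)$. Since $D(0)=\operatorname{diag}(O(\epsilon),I)$, the word $Z=Y(D(0)Y)^r$ satisfies

$$Z=\operatorname{diag}(0,\ I+o(1))+O(\epsilon^r).\tag{8}$$

Let $E_{\mu\nu}$ denote the matrix units, and put $\Lambda_1=-\operatorname{sgn}(\sigma)E_{\nu\nu}$. Let $\Lambda_2$ be the permutation matrix that exchanges $\mu$ and $\nu$, with $\Lambda_2=I$ if they coincide. Put $\lambda=|\sigma|/(\epsilon\Delta_i\Delta_l)$, so that $1\le\lambda\le\epsilon^{1-r}$ for large $k$. The matrices $\Lambda_1$, $\Lambda_2$ and $-\lambda I$ are all valid pulse parameters.

Consider the word

$$Z\,X_i\,\big[D(-\lambda I)\,Y\,D(\Lambda_2)\,Y\,D(\Lambda_1)\big]\,X_l\,Z.$$

It clears the offset, records a component of $\zeta$, amplifies the record, lets it act on $\zeta$, and clears the offset again.

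Every displayed factor is $O(1)$ except $D(-\lambda I)$, which is $O(\lambda)$. We may therefore drop the off-diagonal blocks of $Y$ and the last term of (8), at a total cost $O(\lambda\epsilon^r)=o(1)$. The bracket becomes

$$\operatorname{diag}\big(\lambda(\operatorname{sgn}(\sigma)E_{\mu\nu}+o(1)),\ I+o(1)\big).$$

The outer factors now retain only the lower right block. By Lemma 3, that block is

$$I+\sigma A_0^iB_0E_{\mu\nu}C_0A_0^l+o(1).\qquad∎$$

The controller does not know which sign of $\sigma$ is helpful, so it uses both.

**Lemma 5.** *There is $N\ge2$, depending only on $\mathcal P$, with the following property. For every constant $k\ge N$, there is a periodic, piecewise constant $K(t)\succ0$ such that $|K(t)|\le k^N$ and, for all triples in $\mathcal P$,*

$$|\Phi(t,s)|\le k^N\exp\Big(-\frac{k(t-s)}{N\log^2k}\Big),\qquad t\ge s.\tag{9}$$

*Proof.* For every index $(i,l,\mu,\nu)$, in a fixed order, apply the word of Lemma 4 with $\sigma$ and then with $-\sigma$. Since $\mathbf c^\top\mathbf b=\mathbf b^\top\mathbf c$,

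$$(I-\sigma\mathbf b\mathbf c^\top)(I+\sigma\mathbf b\mathbf c^\top)=I-\sigma^2\,\mathbf b\mathbf b^\top\mathbf c\mathbf c^\top.$$

The reduced matrix of the whole sequence therefore tends to $\operatorname{diag}(0,\Pi)$, where

$$|\Pi-(I-\sigma^2W_cW_o)|\le c\sigma^4,$$
$$W_c=\sum_{i<\bar n}A_0^iB_0(A_0^iB_0)^\top,\qquad W_o=\sum_{l<\bar n}(C_0A_0^l)^\top C_0A_0^l.$$

For $m=1$, the summation is a finite form of the cross-Gramian identity of Fernando and Nicholson (1983).

By Lemma 1 and compactness, $W_c$ and $W_o$ are bounded and uniformly positive definite. For a small fixed $\sigma>0$, there is thus $\kappa<1$ such that, throughout $\mathcal P$,

$$\Pi^\top W_o\Pi\preceq W_o-2\sigma^2W_oW_cW_o+c\sigma^4I\preceq\kappa W_o.$$

The powers of $\Pi$ tend to zero uniformly. By Lemma 2, a fixed number of repetitions of the sequence gives a word whose transition matrix in (6) has norm at most $1/3$ for all large $k$.

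Next, replace each pulse by an interval of length $\rho$ on which $K=k(I-\Lambda)/\rho$, and add $\rho I$ to $K$ at all times. On such an interval, the pulse term alone is nilpotent of order two. It produces exactly the ideal pulse, with intermediate transition matrices bounded by $b=1+|I-\Lambda|$. The remaining terms in (6) have norm $O(k)$. By Gronwall's inequality, they change these matrices by at most $b(\exp(cbk\rho)-1)$. Each wait changes by $O(\rho)$.

Take $\rho$ to be a sufficiently high fixed power of $\epsilon$. The word then has norm at most $1/2$ and duration $O(\Delta)$. Its gain and all its intermediate transition matrices are bounded by a fixed power of $k$. Repeat it periodically. The map $z\mapsto(w,\theta)$ is $O(k)$ and its inverse is $O(1)$, so (9) holds for a sufficiently large $N$. ∎

We can now define the integral gain. The admissible triples of each order form an open set. Hence there are compact sets $\mathcal P_1\subset\mathcal P_2\subset\cdots$ whose union consists of all admissible triples with $m$ inputs. Let $N_\ell$ be the constant of Lemma 5 for $\mathcal P_\ell$, and put

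$$\ell(j)=\max\{\ell\le j:\ N_\ell\le\log k_j\}.\tag{10}$$

On $I_j$, let $K$ be the gain of Lemma 5 for $\mathcal P_{\ell(j)}$ and $k_j$. On the finitely many intervals where the set in (10) is empty, let $K=I$. We have $\ell(j)\to\infty$, and $K$ depends only on $T$, $m$ and $(k_j)$.

### 3.3 Dual-mode prescribed-time ESC design

When only $y=h(x)$ is measured, we keep these gains and replace $e$ by an estimate $\xi$:

$$u=-k(t)\xi+\hat u+\omega(t),\qquad\dot{\hat u}=-K(t)\xi.\tag{11}$$

Fix $a\in(0,1]$ and put $a_j=a\exp(-(T-t_{j+1})^{-p})$. Divide $I_j$ into cells of equal length $2m\rho_j$.

In a cell that starts at $s$, let $s_\mu=s+2(\mu-1)\rho_j$. Component $\mu$ of the dither $\omega$ equals $a_j$ on $[s_\mu,s_\mu+\rho_j)$ and $-a_j$ on $[s_\mu+\rho_j,s_\mu+2\rho_j)$. It is zero on the rest of the cell. On the following cell of $I_j$, we hold

$$\xi_\mu=\frac{2y(s_\mu+\rho_j)-y(s_\mu)-y(s_\mu+2\rho_j)}{2a_j\rho_j}.\tag{12}$$

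On the first cell of $I_j$, we set $\xi=0$.

**Lemma 6.** *Given $j$, $a$ and $R\ge1$, one can choose $\rho_j$ so that the following holds for every plant. Suppose that $\hat u$, $f$, $g$, $\psi$, $D\psi$ and $D(L_fh)$ have norm at most $R$ along the solution on $[t_j,t']\subset I_j$. Then, on that interval,*

$$|\xi|\le|e|+a_j,\qquad\int_{t_j}^{t'}|\xi-e|\,dt\le(1+T)a_j.\tag{13}$$

*Proof.* Write $\dot y=\phi+e^\top\omega$, where $\phi=L_fh+e^\top(\hat u-k_j\xi)$. On a cell where $|\xi|\le R+1$, the signals $e$ and $\phi$ are Lipschitz in time. Their Lipschitz constants depend on $R$ and the gains on $I_j$, but not on $\rho_j$.

Integrating $\dot y$ in (12) shows that the next estimate is within $c\rho_j/a_j$ of the value of $e$ at the end of the cell. Choose $\rho_j$ so that this error and the variation of $e$ over such a cell are both at most $a_j/2$. By induction, $|\xi|\le R+1$ on every cell, and $|\xi-e|\le a_j$ after the first. The first cell contributes at most $2m\rho_jR$ to the integral, which is at most $a_j$ for small $\rho_j$. ∎

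We choose the cell lengths recursively. Suppose $\rho_0,\dots,\rho_{j-1}$ are fixed. Consider all linear plants with quadratic costs whose order, coefficients and initial values $(x(0),\hat u(0))$ are bounded by $j$. Their solutions are uniformly bounded at $t_j$, since only finitely many cells precede it.

On $I_j$, as long as $\int_{t_j}^t|\xi-e|\le2+T$, Gronwall's inequality bounds the quantities in Lemma 6 by a number $R_j$ independent of $\rho_j$. Choose $\rho_j$ from Lemma 6 with $R=\max(R_j,1/a)$. By (13), the integral can never reach $2+T$. Thus (13) holds throughout $I_j$ for all these problems.

## 4. Stability Analysis

### 4.1 Stability of the target system

**Lemma 7.** *Let $0<q<p-1$ and $\varphi(t)=\exp((T-t)^{-q})$. For each admissible triple, there is $c$ such that*

$$k(t)+|K(t)|\le c\,\varphi(t)^{1/4},\qquad|\Phi(t,s)|\le c\,\frac{\varphi(s)^{5/4}}{\varphi(t)},\qquad0\le s\le t<T.$$

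*Proof.* For large $j$, the triple belongs to $\mathcal P_{\ell(j)}$. By (5) and (10), the gains on $I_j$ and the prefactor in (9) are at most $\exp(c(j+1)^2)$.

The decay rate in (9) is at least $k_j/\log^3k_j$. On $I_j$, we have $\dot\varphi/\varphi\le c\,2^{(q+1)j}$. Since $q+1<p$, the decay rate eventually exceeds $\frac54\dot\varphi/\varphi$. Therefore

$$|\Phi(t,s)|\le\exp\big(c(j+1)^2\big)\big(\varphi(s)/\varphi(t)\big)^{5/4},\qquad t_j\le s\le t\le t_{j+1}.$$

A larger $c$ covers the finitely many remaining $j$.

For $t\in I_j$ and arbitrary $s\le t$, multiplying these estimates gives the same bound with prefactor $\exp(c(j+1)^3)$. Since $\log\varphi(t)\ge T^{-q}2^{qj}$, this prefactor is at most a constant times $\varphi(t)^{1/4}$. Both claims follow. ∎

**Theorem 1.** *Fix $T>0$, $m\ge1$, $p>1$ and a proportional gain satisfying (5). Let $K(t)\succ0$ be the plant-independent gain of Section 3.2. For every admissible plant (1), of any order, and every $q\in(0,p-1)$, there are $c,\delta>0$ with the following property. If $|z(0)|\le\delta$, the solution of (1)–(2) exists on $[0,T)$ and satisfies*

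$$|z(t)|+|u(t)-u^*|\le c\,|z(0)|\exp\big(-(T-t)^{-q}\big).\tag{14}$$

*For a linear plant, (14) holds for every $z(0)$.*

*Proof.* Apply Lemma 7 with an exponent $q'\in(q,p-1)$. For later use, we include an additive perturbation $d$, which is zero here:

$$\dot z=\mathcal A(t)z+\mathcal R(t,z)+d(t).$$

Taylor's theorem and the gain bound give $|\mathcal R|\le c\varphi^{1/4}|z|^2$ for $|z|\le1$.

Put $\Theta(t)=\sup_{s\le t}\varphi(s)|z(s)|$. While $|z|\le1$, variation of constants yields

$$\Theta(t)\le c_1\Big(|z(0)|+\int_0^t\varphi^{5/4}|d|\,ds\Big)+c_1\Theta(t)^2,\tag{15}$$

where we take $c_1\ge\varphi(0)$.

Suppose the first term on the right is at most $\kappa$, with $0<4c_1\kappa<1$. Then $\Theta(0)\le\kappa$, and (15) excludes $\Theta(t)=2\kappa$. By continuity,

$$|z(t)|\le2\kappa/\varphi(t)<1,$$

so the solution extends to $[0,T)$. Moreover,

$$|u-u^*|\le c\varphi^{1/4}|z|\le c\kappa\varphi^{-3/4}.$$

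For small $z(0)\ne0$, take $\kappa=c_1|z(0)|$. Since $q'>q$, this proves (14). The case $z(0)=0$ is trivial. For a linear plant, $\mathcal R=0$ and no smallness is needed. ∎

The integrator reaches $u^*$ at time $T$. Holding its final value keeps the undisturbed plant at $x^*$ afterwards.

### 4.2 Necessity of the conditions

In this subsection, $m=1$. The gains may be any real functions that are piecewise $C^1$ on compact subintervals of $[0,T)$. We say that they *regulate* a linear plant if $z(t)\to0$ as $t\to T$ for every $z(0)$.

**Theorem 2.**

*(a) A family of single-input linear plants is regulated by a common pair of gains if and only if every member satisfies Assumptions 1 and 2 and the numbers $CB$ are all positive or all negative.*

*(b) Suppose $0\le k(t)\le\kappa/(T-t)$ for some $\kappa>0$. Then there is an admissible linear plant that no choice of $K$ regulates with bounded inputs.*

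*(c) Suppose $k\ge0$ and $K$ is positive and nondecreasing. Then the gains fail to regulate some admissible, stable, minimum-phase linear plant of order two.*

*Proof.* (a) Sufficiency follows from Theorem 1, with both gains negated if $CB<0$.

For necessity, an uncontrollable mode evolves exponentially whatever the input, so it cannot vanish in finite time. An unobservable eigenvector gives a nonzero exponential solution of (3) with $e\equiv0$. A kernel vector of the matrix in Assumption 2 gives a nonzero constant solution. Hence Assumptions 1 and 2 are necessary.

Liouville's formula gives

$$\det\Phi(t,0)=\exp\Big(t\operatorname{tr}A-CB\int_0^tk\,ds\Big).\tag{16}$$

This must tend to zero, so $CB\int_0^tk\,ds\to+\infty$ for every member of the family. The numbers $CB$ are therefore nonzero and share one sign.

(b) Take $\dot x=u/\kappa$ and $e=x$. By (16), $\det\Phi(t,0)\ge(T-t)/T$. Suppose every solution tends to zero with bounded input. Then the first row of $\Phi(t,0)$ is $O(T-t)$ and the second is $o(1)$. Its determinant is $o(T-t)$, a contradiction.

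(c) Take $0<b<\exp(-T)$ and

$$\dot x_1=-x_1+bx_2,\qquad\dot x_2=-bx_1+u,\qquad e=x_2.$$

Here $e=L_gh$ for $h=|x|^2/2$. The transfer function is $(s+1)/(s^2+s+b^2)$, so the plant has the stated properties.

The function $x_1^2+x_2^2+\hat u^2/K$ has derivative

$$-2x_1^2-2kx_2^2-\hat u^2\dot K/K^2\le0,$$

and it does not increase at jumps of $K$. Starting from $(x_1,x_2,\hat u)=(1,0,0)$, we obtain $|x_2|\le1$. Consequently $x_1(t)\ge\exp(-T)-b>0$ on $[0,T)$. ∎

**Remark 2.** For an admissible linear plant and a gain (5), formula (16) gives $|\Phi(t,0)|\ge c^{-1}\exp(-c(T-t)^{1-p})$. No integral gain can therefore achieve (14) with $q>p-1$.

### 4.3 Stability of the extremum-seeking loop

**Theorem 3.** *Suppose that (1), with $\psi=(L_gh)^\top$, is admissible. Apply the controller of Section 3.3, and let $0<q<p-1$.*

*(a) There are $c,\delta>0$ such that, if $|z(0)|+a\le\delta$, the solution exists on $[0,T)$ and*

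$$|z(t)|+|u(t)-u^*|\le c\,(|z(0)|+a)\exp\big(-(T-t)^{-q}\big).$$

*(b) If the plant is linear and $h$ is quadratic, the left side is $O(\exp(-(T-t)^{-q}))$ as $t\to T$, for every $z(0)$ and every $a\in(0,1]$.*

*Proof.* We follow the proof of Theorem 1, with

$$d=\big(g(x)(\omega-k(\xi-e)),\ -K(\xi-e)\big).$$

(a) For small $a$, the hypotheses of Lemma 6 hold with $R\ge1/a$ as long as $|z|\le1$. By (13),

$$\int_0^t\varphi^{5/4}|d|\,ds\le c\sum_{j\ge0}\varphi(t_{j+1})^{3/2}a_j\le ca,$$

where the series converges because $q'<p$. Inequality (15) then gives $|z|\le c(|z(0)|+a)/\varphi$.

On $I_j$, (13) also gives

$$|u-u^*|\le|z|+k(|e|+a_j)+a_j.$$

Since $a_j\le ca/\varphi(t)$ and $k\le c\varphi^{1/4}$, the claim follows.

(b) The solution exists on $[0,T)$, because the dynamics are affine on each cell. By the recursive choice of $\rho_j$, (13) holds on $I_j$ for all large $j$. Hence $\int_0^T\varphi^{5/4}|d|\,ds<\infty$. Since $\mathcal R=0$, variation of constants gives $z=O(1/\varphi)$. The input is bounded as in (a). ∎

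## 5. Examples

### 5.1 An unstable optimization problem

Consider

$$\dot x_1=x_1+x_2,\qquad\dot x_2=x_1+u-u^*,\qquad y=\tfrac12(x_1^2+x_2^2),$$

with $u^*$ unknown. The transfer function to $L_gh=x_2$ is $(s-1)/(s^2-s-1)$, so the plant is admissible. With constant gains, the characteristic polynomial of (3) is

$$s(s^2-s-1)+(ks+K)(s-1).$$

It equals $-1$ at $s=1$. Every constant pair of gains, of either sign, therefore leaves a real eigenvalue greater than one. Nevertheless, Theorem 1 gives global convergence to the optimum at time $T$. Theorem 3(b) gives the same from measurements of $y$ alone.

### 5.2 A reactor with inverse response

Consider the van de Vusse reactor

$$\dot x_1=-x_1-x_1^2+(5-x_1)u,\qquad\dot x_2=x_1-x_2-x_2u,\qquad e=\tfrac23-x_2.$$

At $x^*=(1,\frac23)$ and $u^*=\frac12$, the linearization has transfer function

$$\frac{2}{3}\,\frac{s-5/2}{(s+7/2)(s+3/2)}.$$

The plant is admissible. Its steady-state gain is negative, so every constant PI law with $K>0$ makes this equilibrium unstable. By Theorem 1, the positive schedule used in Section 5.1 regulates it locally at time $T$, with no retuning.

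## 6. Conclusion

One pair of positive PI gain schedules regulates every admissible plant with a given number of inputs in prescribed time. Convergence is global for linear plants and local for nonlinear ones. The proportional gain can remain monotone, and pulses in the integral gain remove the need for stable zero dynamics. For single-input linear plants, the class cannot be enlarged.

The pulses and transients in this construction can be very large, and the nonlinear region of attraction can be small. We claim no robustness to persistent measurement noise or saturation. The proof also uses the fact that the proportional gain is piecewise constant. Whether the unsampled gain of Waterman et al. (2024) admits such an integral schedule remains open.
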